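# Counting the Components Shared Across Multiple Gaussian Data Sets When the Sample Size Is Close to the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how many samples $M$ are needed to learn the correlation structure of a fixed number of jointly Gaussian data sets of dimension $n$. The covariances are unknown, the number of correlated components is unrestricted, and the mean squared canonical correlation of each pair of sets is bounded away from one. We give a closed-form estimator for the trace of any cyclic product of $k$ blocks of the composite coherence matrix. For $n<M\le 2n$ its error is $O\big((n/(M-n))^{k/2}\big)$, which is optimal up to constants among estimators invariant to the mixing matrices. We also find the minimax rate of unrestricted estimators for all $M\le 2n$. Suppose further that the signal cross-covariances are diagonal and that their nonzero entries are bounded away from zero. Then the number of components with each correlation pattern can be estimated with error $o(n)$ if and only if $M\ge(1-o(1))n$. Invariant estimators can do so if and only if $M\ge n+n^{1-o(1)}$.

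## I. Introduction

Canonical correlation analysis (CCA) and its multiset extensions [1], [2] extract components that are correlated across data sets. With two sets, the dependence is described by a list of canonical correlations. With three or more, a component may be shared by any subset of the sets, and pairwise analyses cannot tell which.

Hasija, Lameiro, Marrinan and Schreier [3] showed that this structure can be read from the eigenvalues and eigenvectors of the composite coherence matrix $C$. Their sufficient conditions are transitive correlations, a lower bound on the correlations when four or more sets are involved, and simple eigenvalues. They apply bootstrap tests to the sample version of $C$. Other testing procedures are given in [4], [5]. These works leave open how many samples the problem requires.

The question matters because the sample version of $C$ is inconsistent when the number of samples $M$ is proportional to the dimension $n$. For $n\le M<2n$, every pair of sets has at least $2n-M$ sample canonical correlations equal to one, whatever the true correlations are [6]. For two sets with finitely many correlated components, this regime is well understood [7]–[9]. For two sets with arbitrarily many, the limiting sample spectrum is known [10]. These results do not describe the joint structure of three or more sets.

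We show that the structure can be learned, up to a vanishing fraction of the components, with only about $n$ samples. We assume throughout that the data are Gaussian, that the number of sets is fixed, and that no two sets are near copies of each other in the sense of (1) below. The contributions are the following.

- We construct an explicit estimator of the *cycle sums* of $C$, which are the traces of cyclic products of its blocks (Theorem 1). It does not require the diagonal signal cross-covariances assumed in [3]–[5].
- We determine the minimax risk of every cycle sum up to constants for all $M\le2n$, for both invariant and unrestricted estimators (Theorem 2).
- In the diagonal model with nonzero correlations bounded away from zero, we find necessary and sufficient sample sizes for counting the components of each pattern with error $o(n)$ (Theorem 3). Transitivity, positivity and distinct eigenvalues are not needed.
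- For two structures built by repeating fixed blocks, we show that invariant tests begin to separate them when $M-n$ is of order $n^{1-2/k}$. Here $k$ is the length of the shortest cycle on which they differ (Theorem 4).

The closest earlier work is that of Kong and Valiant [11], which builds on [12]. They estimate the $k$th spectral moment of one covariance matrix from about $n^{1-2/k}$ samples, and recover its spectrum from the moments. We follow that moment strategy. Their unbiased estimators do not apply here, because a cycle sum contains several unknown inverse covariances and there are too few samples to estimate these on separate subsamples. Our estimator is instead an alternating sum over polygon dissections, a type of sum familiar from power series inversion [13]. The lower bounds use the classical method of moment matching, as in [14].

Section II states the problem. Section III presents the estimator, Section IV derives the minimax rates, and Section V applies them to the correlation structure. Auxiliary results are proved in the Appendix.

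## II. Problem Formulation

We observe $M$ i.i.d. samples of $P\ge2$ zero-mean, jointly Gaussian vectors $x_1,\dots,x_P\in\mathbb R^n$. The samples form the columns of $X_p\in\mathbb R^{n\times M}$, and we write $m=M-n$. With $R_{pq}=E[x_px_q^T]$, the composite coherence matrix $C$ has blocks $C_{pq}=R_{pp}^{-1/2}R_{pq}R_{qq}^{-1/2}$. We make two assumptions.

- Each $R_{pp}$ is nonsingular, and otherwise arbitrary and unknown.
- For a fixed $\gamma\in(0,1)$,
$$\|C_{pq}\|_F^2\le(1-\gamma)n\qquad\text{for all }p\ne q.\tag{1}$$
Individual canonical correlations may still equal one.

A *cycle* of length $k\ge2$ is a sequence $w=(p_1,\dots,p_k)$ of data set indices in which cyclically consecutive entries differ. Its *cycle sum* is
$$T_w=\operatorname{tr}(C_{p_1p_2}C_{p_2p_3}\cdots C_{p_kp_1})=\operatorname{tr}(E_{p_1}\cdots E_{p_k}).\tag{2}$$
Here $E_p$ is the orthogonal projection, in the space of square-integrable random variables, onto the span of the entries of $x_p$. Thus $|T_w|\le n$, and $T_w$ is unchanged by invertible mixing of any data set. Summing $T_w$ over all cycles of length $k$ gives $\operatorname{tr}(C-I)^k$.

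The *diagonal model* of [3] is the special case $x_p=A_ps_p$, with $A_p$ invertible, $E[s_ps_p^T]=I$, and $E[s_ps_q^T]=\operatorname{diag}(\rho^{(1)}_{pq},\dots,\rho^{(n)}_{pq})$. In this model,
$$T_w=\sum_{i=1}^n\rho^{(i)}_{p_1p_2}\cdots\rho^{(i)}_{p_kp_1}.\tag{3}$$

A procedure is *invariant* if it is unchanged when each $X_p$ is multiplied on the left by an invertible matrix. For $M>n$, such a procedure depends only on the row spaces of the $X_p$. Sample canonical correlations are invariant, as are the eigenvalues and subvector norms tested in [3].

A *motif* $H$ is a composite coherence matrix for $P$ data sets of a fixed dimension $b$. The model with *$N$ copies* of $H$ has $x_p=A_ps_p$, where the signals consist of $N$ independent copies of the motif and $n-Nb$ uncorrelated components. Its cycle sums are $N\,T_w(H)$. Two motifs *match below $k$* if their cycle sums agree on all cycles of length less than $k$.

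**Example:** Table I shows two motifs with $P=b=3$. In the first, one component is shared by all three sets. In the second, each pair shares its own component. Every pair of sets has the same canonical correlations in both motifs, so they match below $3$. However, $T_{(1,2,3)}$ equals $\rho^3$ in the first and $0$ in the second.

| | Joint: $(\rho_{12},\rho_{13},\rho_{23})$ | Pairwise: $(\rho_{12},\rho_{13},\rho_{23})$ |
|---|---|---|
| $i=1$ | $(\rho,\rho,\rho)$ | $(\rho,0,0)$ |
| $i=2$ | $(0,0,0)$ | $(0,\rho,0)$ |
| $i=3$ | $(0,0,0)$ | $(0,0,\rho)$ |

*Table I. Two motifs with the same pairwise canonical correlations, for $0<\rho<1$.*

The letter $K$ denotes a positive constant that may change from line to line. It depends only on $P$, $\gamma$, the cycle length and the motifs involved. The same holds for constants implicit in $O(\cdot)$, $\gtrsim$ and $\asymp$.

## III. Estimating the Cycle Sums of $C$

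### A. The estimator

For $m\ge1$, let $Q_p=I-X_p^T(X_pX_p^T)^{-1}X_p$. This is the rank-$m$ projection onto $\ker X_p$. Label the vertices $1,\dots,k$ of a convex polygon by $p_1,\dots,p_k$. For a set $c$ of at least two vertices, put
$$q_c=\operatorname{tr}\prod_{a\in c}Q_{p_a},$$
with the factors in cyclic order.

A *dissection* $D$ is a possibly empty set of noncrossing diagonals. It cuts the polygon into *cells*, which we identify with their vertex sets. Its *edges* are its diagonals together with the $k$ sides. Define $\Lambda_w(r,q)=r^2/q_{\{1,2\}}$ for $k=2$, and
$$\Lambda_w(r,q)=r^k\sum_D\frac{\prod_{\text{cells }c}(-1)^{|c|+1}q_c}{\prod_{\text{edges }e}q_e}\qquad\text{for }k\ge3.\tag{4}$$
The estimator $\hat T_w$ is $M-\Lambda_w(m,q)$, clipped to $[-n,n]$ and set to zero if a denominator vanishes. It is invariant, and for fixed $k$ it is computable in polynomial time. Before clipping, the first two cases are
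$$\hat T_{(1,2)}=M-\frac{m^2}{\operatorname{tr}Q_1Q_2},\qquad \hat T_{(1,2,3)}=M-\frac{m^3\operatorname{tr}Q_1Q_2Q_3}{\operatorname{tr}Q_1Q_2\,\operatorname{tr}Q_2Q_3\,\operatorname{tr}Q_1Q_3}.$$

### B. Accuracy of the estimator

The analysis relies on two facts. The estimator is exact in the limit of infinitely many samples, and deleting one sample changes it by almost a martingale increment.

**Theorem 1.** *Assume (1), and let $w$ be a cycle of length $k$. For $1\le m\le n$,*
$$E|\hat T_w-T_w|\le K\,(n/m)^{k/2}.$$

*Proof.* **Step 1: deleting samples.** Start with $n+r_0$ samples, where $r_0$ is large, and let $\mathcal V_{r_0}=\mathbb R^{n+r_0}$. Given $\mathcal V_r$, draw $v$ uniformly from the sphere of radius $\sqrt{n+r}$ in $\mathcal V_r$, independently of the data. Set $\mathcal V_{r-1}=\mathcal V_r\cap v^\perp$.

At *rank* $r$, let $Q_p$ be the projection of $\mathcal V_r$ onto $\ker X_p\cap\mathcal V_r$. By rotation invariance of Gaussian samples, the resulting traces $q$ have the same law as those computed from $n+r$ samples. Let $\mathcal F_r$ be generated by the data and the vectors drawn in reaching rank $r$. For a cycle $u$, put $\tilde T_u(r)=n+r-\Lambda_u(r,q)$. Also put
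$$\theta_r=\sqrt{\frac r{n+r}},\qquad \sigma_r=\frac{\sqrt{\min(n,r)}}r.$$

Call rank $r$ *regular* if every alternating cycle $u=(p,p',\dots,p,p')$ of length $l\le2k$ satisfies
$$|\tilde T_u(r)-T_u|\le\tau_r:=\tfrac\gamma2\,n\,\theta_r^{2-l}.\tag{5}$$
The following lemma is proved in Appendices A and B.

**Lemma 1.** *Let $u$ be any cycle of length $l\le 2k$.*

*(i) For a fixed model, $\tilde T_u(r_0)\to T_u$ in probability as $r_0\to\infty$.*

*(ii) Let $\sigma_r'=1$ if $l>k$ and $r<n$, and let $\sigma'_r=\sigma_r$ otherwise. At a regular rank $r\ge2$, there are an event $\mathcal E_r$ and variables $\xi_r,\beta_r$, all $\mathcal F_{r-1}$-measurable, such that*
$$\tilde T_u(r-1)-\tilde T_u(r)=\theta_r^{-l}(\xi_r+\beta_r)\quad\text{on }\mathcal E_r.$$
*Conditionally on $\mathcal F_r$, they satisfy*
$$\Pr(\mathcal E_r^c)\le K/r^2,\quad E\xi_r=0,\quad\|\xi_r\|_{L^2}\le K\sigma'_r,\quad\|\beta_r\|_{L^2}\le K\sigma_r\sigma_r'.$$

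At an irregular rank, set $\xi_r=\beta_r=0$ and let $\mathcal E_r$ be the sure event.

**Step 2: all ranks are regular with high probability.** Fix an alternating cycle of length $l\le 2k$. The threshold $\tau_r$ is nondecreasing as $r$ decreases.

We use the Hájek–Rényi–Chow inequality [15]. For martingale differences $\zeta_j$ and positive nondecreasing $b_j$, it states that
$$\Pr(\exists j:|\zeta_1+\dots+\zeta_j|\ge b_j)\le\sum_jE\zeta_j^2/b_j^2.$$
It gives
$$\Pr\Big(\exists r\ge m:\Big|\sum_{s>r}\theta_s^{-l}\xi_s\Big|\ge\frac{\tau_r}4\Big)\le\frac K{n^2}\sum_{s>m}\theta_s^{-4}\sigma_s'^2\le K\sum_{m<s<n}\frac1{s^2}+\frac K{n^2}\le\frac Km.$$
For the remainders,
$$\max_{r\ge m}\frac1{\tau_r}\sum_{s>r}\theta_s^{-l}|\beta_s|\le\frac Kn\sum_{s>m}\theta_s^{-2}|\beta_s|.$$
The $L^2$ norm of the right side is at most $K\sum_{m<s<n}s^{-3/2}+K/n\le Km^{-1/2}$. Hence it exceeds $1/4$ with probability at most $K/m$.

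Let $\mathcal A$ be the event that all of the following hold:

- The two sums above are at most $\tau_r/4$, for every $r\ge m$ and every alternating cycle of length at most $2k$.
- Every $\mathcal E_s$ with $s>m$ occurs, for these cycles and for $w$.
- The errors of these cycles and of $w$ at rank $r_0$ are at most $\gamma/4$.

Then $\Pr(\mathcal A^c)\le K/m+o(1)$ as $r_0\to\infty$. Since $\gamma/4\le\tau_r/2$, downward induction on $r$ shows that on $\mathcal A$ every rank from $r_0$ to $m$ is regular.

**Step 3: the error.** For the cycle $w$ we have $\sigma'_s=\sigma_s$. Telescoping on $\mathcal A$ and using orthogonality of martingale differences,
$$E\big[|\tilde T_w(m)-T_w|\,1_{\mathcal A}\big]\le1+K\Big(\sum_{s>m}\theta_s^{-2k}\sigma_s^2\Big)^{1/2}+K\sum_{s>m}\theta_s^{-k}\sigma_s^2.$$
For $s<n$ we have $\theta_s^{-2}\le2n/s$ and $\sigma_s^2=1/s$. For $s\ge n$ we have $\theta_s^{-2}\le2$ and $\sigma_s^2=n/s^2$. The right side is therefore at most $K(n/m)^{k/2}$.

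Clipping does not increase the error, and it bounds the error on $\mathcal A^c$ by $2n$. So $\mathcal A^c$ contributes at most $Kn/m+o(1)$. Letting $r_0\to\infty$ completes the proof. ∎

When $m$ is proportional to $n$, the error is bounded, although $T_w$ is typically of order $n$.

## IV. Limits on the Accuracy of Any Estimator

### A. Structures that cannot be distinguished

The lower bounds rest on the next lemma, which is proved in Appendix C. We write TV for total variation distance.

**Lemma 2.** *Let $H$ and $H'$ match below $k$, and compare the models with $N\ge1$ copies of each.*

*(a) If $1\le m\le n/4$ and $Nb\le n/2$, the joint laws of the row spaces of the $X_p$ are within $KN(m/n)^{k/2}$ in TV.*

*(b) If $1\le m\le n/2$ and $Nb\le m/2$, there is a prior on the mixing matrices under which the laws of the full data are within $KN(m/n)^{k/2}$ in TV.*

*(c) Let $M<n$. Take any two diagonal models in which only the last $n-M$ components are correlated. There is a prior on the mixing matrices under which the laws of the full data are within $1/2$ in TV.*

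We also need motifs that match to a prescribed order. Call a component *uniform with value $\rho$* if it has correlation $\rho$ between every pair of sets.

**Lemma 3.** *For $k\ge2$ and $\rho_0\in(0,1)$, there are two diagonal motifs of equal dimension whose components are uniform with values in $\{0\}\cup(\rho_0,1)$. They match below $k$, differ on every cycle of length $k$, and have different numbers of correlated components.*

*Proof.* Take $\rho^*_0=0$ and distinct rationals $\rho^*_1,\dots,\rho^*_k\in(\rho_0,1)$. The divided-difference weights $\nu_j=\prod_{i\ne j}(\rho^*_j-\rho^*_i)^{-1}$ are nonzero rationals. The sum $\sum_j\nu_j(\rho^*_j)^s$ equals $0$ for $0\le s<k$ and equals $1$ for $s=k$.

Rescale the weights to integers. Put $|\nu_j|$ uniform components with value $\rho^*_j$ in the first motif if $\nu_j>0$, and in the second otherwise. The case $s=0$ shows that the dimensions agree. The statements on cycle sums follow from (3). The value $0$ occurs in exactly one motif, which proves the last claim. ∎

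### B. Minimax rates

Let $\mathcal R_w=\inf\sup E|\hat T-T_w|$, where the supremum is over all models satisfying (1) and the infimum is over all estimators. Let $\mathcal R_w^{\rm inv}$ be the same quantity for invariant estimators. We write $m_+=\max(m,0)$ and take $n/0=\infty$.

**Theorem 2.** *For every cycle $w$ of length $k$ and all $1\le M\le2n$,*
$$\mathcal R_w^{\rm inv}\asymp\min\Big\{n,\ \Big(\frac n{m_+}\Big)^{k/2}\Big\},\qquad \mathcal R_w\asymp(n-M)_++\min\Big\{n^{\frac k{k+2}},\ \Big(\frac n{m_+}\Big)^{k/2}\Big\}.$$
*The lower bounds hold already within the diagonal model.*

*Proof.* Put $m_*=n^{k/(k+2)}$, so that $(n/m_*)^{k/2}=m_*$.

**Upper bounds.** Theorem 1 and the estimate $0$ give the bound on $\mathcal R^{\rm inv}_w$. They also give the bound on $\mathcal R_w$ for $m\ge m_*$.

For $m<m_*$, keep only the first $n'=M-\lceil m_*\rceil$ coordinates of each data set. We may assume that $n$ is large and that $n-n'\le\gamma n/2$, since otherwise the estimate $0$ attains the claimed rate. Each $E_p$ in (2) is replaced by a subprojection whose rank is smaller by $n-n'$. This changes $T_w$ by at most $k(n-n')$.

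The reduced model satisfies (1) with $\gamma/2$, because $\operatorname{tr}E_pE_q$ cannot increase and $(1-\gamma)n\le(1-\gamma/2)n'$. By Theorem 1, the total error is at most
$$k(n-n')+Km_*\le K\big(m_*+(n-M)_+\big).$$

**Lower bounds.** We use Le Cam's bound [16]. If the target takes two values that differ by $\Delta$ under two mixtures within $1/2$ in TV, then the risk is at least $\Delta/4$. Both risks are nonincreasing in $M$. Let $\kappa>0$ be a sufficiently small constant.

*Case 1 (a constant lower bound).* Let $A_p=I$, and let all components be uniform with value $\rho=\frac12\sqrt{1-\gamma}$ under one hypothesis and $\rho+\kappa/n$ under the other. The Kullback–Leibler divergence is at most $KMn(\kappa/n)^2\le 2K\kappa^2$. The values of $T_w$ differ by at least $k\rho^{k-1}\kappa$. By Pinsker's inequality, both risks are $\gtrsim1$. This settles the following two cases whenever $N=0$.

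*Case 2 (invariant estimators).* For $m\ge1$, use the motifs of Lemma 3 with $N=\lfloor\kappa\min\{n,(n/m)^{k/2}\}\rfloor$. If $N\ge1$, then (1) and the conditions of Lemma 2(a) hold, and the TV distance is at most $1/2$. Hence $\mathcal R_w^{\rm inv}\gtrsim N$. The case $m\le0$ follows from $m=1$ by monotonicity.

*Case 3 (all estimators, $m\ge m_*$).* Take $N=\lfloor\kappa(n/m)^{k/2}\rfloor$, which is at most $\kappa m$. If $N\ge1$, Lemma 2(b) gives $\mathcal R_w\gtrsim N$.

*Case 4 (all estimators, $m<m_*$).* Monotonicity and Case 3 give $\mathcal R_w\gtrsim m_*$. If $M<n$, let the last $n-M$ components be uniform with value $0$ under one hypothesis and $\sqrt{1-\gamma}$ under the other. Lemma 2(c) gives $\mathcal R_w\gtrsim n-M$. ∎

Thus $\hat T_w$ is rate-optimal among all estimators when $m_*\le m\le n$. When $m/m_*\to0$ and $M\ge n-o(n)$, invariance has a cost, and it is better to discard some coordinates first.

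## V. Determining the Correlation Structure

### A. Counting the components of each pattern

In the diagonal model, let $G_i$ be the graph on $\{1,\dots,P\}$ that joins $p$ and $q$ when $\rho_{pq}^{(i)}\ne0$. A *pattern* $\Gamma$ is a connected graph on at least two of these vertices. Let $d_\Gamma$ be the number of indices $i$ for which $\Gamma$ is a connected component of $G_i$.

These counts list the groups in the correlation map of [3], without regard to their order. The number $d_{\rm all}$ of components correlated across all sets is the count of the complete graph. The pairwise order $d_{pq}$ is the sum of $d_\Gamma$ over patterns containing the edge $pq$. The total order $d$ equals $\sum_\Gamma d_\Gamma$ when each $G_i$ contains at most one group.

**Theorem 3.** *Fix $P$, $\gamma$ and $\rho_0\in(0,1)$, and let $M=M(n)$. Consider the diagonal models that satisfy (1) and in which every nonzero correlation has modulus at least $\rho_0$. Estimators with*
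$$\sup E\sum_\Gamma|\hat d_\Gamma-d_\Gamma|=o(n)$$
*exist if and only if $\liminf M/n\ge1$. Invariant estimators with this property exist if and only if $M-n\ge n^{1-o(1)}$. Both conditions are already necessary for estimating $d_{\rm all}$ alone.*

*Proof.* We first prove sufficiency. We may discard any samples beyond $2n$. Under either condition, Theorem 2 provides an estimator of the required type with risk $o(n)$ for each fixed cycle sum.

Let $\phi(x)=1-(1-x^2)^L$ for a positive integer $L$, and define
$$\Phi_\Gamma(\rho)=\prod_{e\in\Gamma}\phi(\rho_e)\prod_{e\notin\Gamma,\ e\text{ meets }\Gamma}\big(1-\phi(\rho_e)\big).$$
Here $e$ ranges over pairs of data sets. Each $\phi(\rho_e)$ lies in $[0,1]$ and is within $(1-\rho_0^2)^L$ of the indicator of $\rho_e\ne0$. Therefore
$$\Big|\sum_i\Phi_\Gamma(\rho^{(i)})-d_\Gamma\Big|\le P^2(1-\rho_0^2)^Ln.$$

Every monomial of $\Phi_\Gamma$ has even exponents, contains every edge of $\Gamma$, and contains only edges that meet $\Gamma$. Its multigraph is thus connected and has even degrees, so it has an Euler circuit. By (3), summing the monomial over $i$ gives the cycle sum of that circuit.

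Hence $\sum_i\Phi_\Gamma(\rho^{(i)})$ is a linear combination of finitely many cycle sums, with coefficients that depend only on $P$, $\Gamma$ and $L$. Substituting their estimates gives risk at most $K(1-\rho_0^2)^Ln+o(n)$ for each fixed $L$. Letting $L$ grow slowly enough with $n$ proves sufficiency.

We now prove necessity. Suppose that $M\le(1-\epsilon)n$ along a subsequence, for some $\epsilon>0$. Compare the uncorrelated model with the one whose last $\lfloor(1-\gamma)\epsilon n\rfloor$ components are uniform with value $\rho_0$. By Lemma 2(c), the risk for $d_{\rm all}$ is of order $n$.

Suppose instead that $m\le n^{1-\epsilon}$ along a subsequence. By monotonicity, we may assume $m\ge1$. Choose $k>2/\epsilon$, take the motifs of Lemma 3, and let $N=\lfloor(1-\gamma)n/(2b)\rfloor$. The values of $d_{\rm all}$ differ by at least $N$. By Lemma 2(a), the laws of the row spaces are within $Kn^{1-\epsilon k/2}\to0$ in TV. Every invariant estimator therefore has risk of order $n$. ∎

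Sufficiency allows negative and nontransitive correlations. The examples used for necessity have only positive, transitive correlations, so assuming these properties would not reduce the required sample size.

### B. Deciding between two structures

Far fewer additional samples may suffice to decide between two given structures. The next result does not require diagonal motifs.

**Theorem 4.** *Let $H$ and $H'$ be motifs of dimension $b$ that match below $k$ and differ on some cycle of length $k$. Consider testing $\lfloor n/(2b)\rfloor$ copies of $H$ against as many copies of $H'$, with unknown mixing matrices. The smallest sum of error probabilities of an invariant test tends to $0$ if $m/n^{1-2/k}\to\infty$. It tends to $1$ if $m_+/n^{1-2/k}\to0$.*

*Proof.* Both models satisfy (1) with $\gamma=1/2$. For some $w$ of length $k$, their values of $T_w$ differ by an amount of order $n$. In the first case, Theorem 1 applied to at most $2n$ samples estimates $T_w$ with error $o(n)$. Thresholding at the midpoint then succeeds, by Markov's inequality.

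In the second case, if $m\ge1$, Lemma 2(a) bounds the TV distance by $Kn(m/n)^{k/2}\to0$. If $m\le0$, the matrices $X_p$ of full rank form a single orbit, so invariant tests carry no information. ∎

For the motifs of Table I, an invariant test can tell joint from pairwise sharing once $M-n$ grows faster than $n^{1/3}$, and it cannot when $M-n=o(n^{1/3})$. This threshold is specific to invariant tests. By Theorem 2, unrestricted tests succeed whenever $M\ge n-o(n)$.

## VI. Conclusion

For Gaussian data satisfying (1), every cycle sum of the composite coherence matrix can be estimated at the minimax rate by the explicit formula (4), after discarding coordinates if necessary. In the diagonal model with correlations separated from zero, about $n$ samples are necessary and sufficient to learn what fraction of the components is shared across each group of sets. The results concern counts up to $o(n)$ and do not recover individual components. The constants depend on $P$ and on the cycle length, and we have not optimized them.

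## Appendix

### A. A derivative identity and the large-sample limit

In this subsection, $r$ and the $q_c$ are independent variables. A subset $S\subseteq c$ with $|S|\ge2$ cuts $c$ into $|S|$ *arcs*. Each arc runs through $c$ from one point of $S$ to the next and includes both endpoints.

**Lemma 4.** *Given numbers $\omega_0$ and $\omega_S$, let $\partial$ be the derivative along the vector field*
$$\partial r=-\omega_0,\qquad\partial q_c=-\omega_0|c|\frac{q_c}r+\sum_{S\subseteq c,\ |S|\ge2}(-1)^{|S|}\omega_S\prod_{\text{arcs }\alpha}\frac{q_\alpha}r.$$
*Then $\partial\Lambda_w=-\omega_{\{1,\dots,k\}}$ for every cycle $w$ of length $k$.*

*Proof.* Put $F_c=q_c/r^{|c|}$. Since $\sum_\alpha(|\alpha|-1)=|c|$,
$$\partial F_c=\sum_{|S|\ge2}(-1)^{|S|}\omega_S\prod_\alpha F_\alpha.\tag{6}$$
In particular, $\partial F_e=\omega_eF_e^2$ for a pair $e$. This settles $k=2$, where $\Lambda_w=1/F_{\{1,2\}}$.

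For $|c|\ge3$, put $V_c=(-1)^{|c|+1}F_c/\prod_{e\text{ side of }c}F_e$. Then (4) becomes
$$\Lambda_w=\sum_D\ \prod_{\text{cells }c}V_c\prod_{\text{diagonals }e}F_e.$$
We sort the contributions to $\partial V_c$ by the set $S$ in (6).

*Case 1 ($S$ is a side $e$ of $c$).* The contribution is $\omega_eF_eV_c$. It cancels the derivative of the factor $1/F_e$ in $V_c$.

*Case 2 ($S$ is a diagonal $e$ that splits $c$ into $c'$ and $c''$).* Since $|c'|+|c''|=|c|+2$, the contribution is $-\omega_eF_e^2V_{c'}V_{c''}$. In $\partial\Lambda_w$, it cancels the derivative of $F_e$ in the dissection $D\cup\{e\}$. Every derivative of a diagonal factor is cancelled exactly once in this way.

*Case 3 ($|S|\ge3$).* Call an arc $\alpha$ long if $|\alpha|\ge3$, and let $e(\alpha)$ be the chord joining its endpoints. Since $|c|=|S|+\sum_{\alpha\text{ long}}(|\alpha|-2)$, the contribution is
$$-\omega_S\prod_{\alpha\text{ long}}\big(-F_{e(\alpha)}V_\alpha\big).$$

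Only the terms from Case 3 remain in $\partial\Lambda_w$. Add the chords $e(\alpha)$ to $D$ to obtain a dissection $D'$ in which $S$ is a cell. The terms are then indexed by $D'$, a cell $S$ of $D'$, and the set $\mathcal I$ of added chords. This set is an arbitrary subset of the diagonals of $D'$ that bound $S$. The corresponding term is
$$-(-1)^{|\mathcal I|}\,\omega_S\prod_{\text{cells }c\ne S}V_c\prod_{e\in D'}F_e.$$
The sum over $\mathcal I$ vanishes unless $S$ is the whole polygon, in which case it is $-\omega_S$. ∎

*Proof of Lemma 1(i).* The function $\Lambda_u$ is homogeneous of degree one in $(r,q)$. Apply Lemma 4 with all $\omega=1$ at the point where all variables equal one. There $\partial r=\partial q_c=-1$, so Euler's identity shows that $\Lambda_u=1$ at that point.

Let $M_0=n+r_0$ and $\Pi_p=I-Q_p$. Put $\omega_0=n$ and $\omega_S=\operatorname{tr}\prod_{a\in S}\Pi_{p_a}$, so that $|\omega_S|\le n$. Then
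$$r_0=M_0-\omega_0,\qquad q_c=M_0-|c|\omega_0+\sum_{S\subseteq c,\ |S|\ge2}(-1)^{|S|}\omega_S.$$
Thus $(r_0,q)$ equals the point $(M_0,\dots,M_0)$ plus the vector field of Lemma 4 at that point. Taylor's formula gives
$$\tilde T_u(r_0)=\omega_{\{1,\dots,l\}}+O(n^2/M_0).$$
The first term is the cycle sum of the sample coherence matrix. It converges to $T_u$ by the law of large numbers. ∎

### B. The effect of deleting one sample

*Proof of Lemma 1(ii).* Condition on $\mathcal F_r$ at a regular rank, and drop the subscripts from $\theta,\sigma,\sigma'$.

**Normalization.** Let $\ell(c)$ be the number of label changes around the closed polygon $c$. A pair with different labels has $\ell=2$. Put $y_c=q_c/(r\theta^{\ell(c)})$ and $G(y)=\Lambda_u(1,y)$.

Suppose that $j$ diagonals of a dissection join different labels. The values of $\ell$ then sum to $l+2j$ over its cells and to $2l+2j$ over its edges. Hence
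$$\Lambda_u(r,q)=r\theta^{-l}G(y).\tag{7}$$
This identity holds for any positive value of $\theta$, and also for $l=2$.

**Consequences of regularity.** For $p\ne p'$, conditions (1) and (5) place $r^2/\operatorname{tr}Q_pQ_{p'}$ in $[\frac\gamma2(n+r),\,2(n+r)]$. Hence $y_e\asymp1$ for every pair $e$ with different labels. For a pair with equal labels, $y_e=1$.

We claim that
$$\operatorname{tr}(Q_pQ_{p'})^j\le Kr\theta^{2j},\qquad1\le j\le k.\tag{8}$$
The case $j=1$ has just been shown. For $j\ge2$, take the alternating cycle of length $2j$. By (5), its value of $|\Lambda|$ is at most $3r\theta^{-2j}$, so $|G(y)|\le3$.

Every proper subset $c$ of its vertices has $q_c=r$ or $q_c=\operatorname{tr}(Q_pQ_{p'})^{\ell(c)/2}$ with $\ell(c)/2<j$. By induction, every nonempty dissection contributes $O(1)$ to $G$. So does the empty dissection, and this proves (8).

Return to the cycle $u$. For an arc $\alpha$, let $Q_\alpha$ be the ordered product of the projections along it. Let $h(\alpha)$ be the number of label changes along it, so that $h(\alpha)\le2k$. When $S$ is a single vertex, its one arc is the loop around $c$ that starts and ends at that vertex. For each nonempty $S\subseteq c$, the values $h(\alpha)$ sum to $\ell(c)$.

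If $h=h(\alpha)\ge1$, then $Q_\alpha$ is a product of $h$ matrices $Q_pQ_{p'}$. By (8), each has Schatten $2k$-norm at most $Kr^{1/(2k)}\theta$. Also, $Q_\alpha$ has rank at most $r$. Hölder's inequality for Schatten norms gives
$$\|Q_\alpha\|_1\le Kr\theta^h,\qquad\text{and}\qquad\|Q_\alpha\|_F\le K\sqrt r\,\theta^h\ \text{ if }h\le k.\tag{9}$$
These bounds are immediate for $h=0$. In particular, all $y_c$ and all $\mu_\alpha:=\operatorname{tr}Q_\alpha/(r\theta^{h(\alpha)})$ are bounded. Therefore $G$ has bounded first and second derivatives in a neighborhood of $y$ of fixed radius $\kappa$.

**Fluctuations.** Define the centered variables
$$z_\alpha=\frac{v^TQ_\alpha v-\operatorname{tr}Q_\alpha}{r\theta^{h(\alpha)}},\qquad z_a=\frac{v^TQ_{p_a}v}r-1.$$
For any matrix $B$ on $\mathcal V_r$, any scalar $\lambda$ and any fixed $j$,
$$\|v^TBv-\operatorname{tr}B\|_{L^j}\le K_j\|B-\lambda I\|_F.$$
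To see this, let $B_0$ be the traceless part of $B$, and let $g$ be a standard Gaussian vector with the direction of $v$. The variable on the left equals $E[g^TB_0g\mid v]$. Jensen's inequality and the moment bound for Gaussian quadratic forms [17] give the claim.

For $r<n$, use $\lambda=0$ and (9). For $r\ge n$, use $\lambda=1$, together with $\theta^2\ge1/2$ and $\|Q_\alpha-I\|_F\le K\sqrt n$. It follows that every fixed $L^j$ norm is $O(\sigma)$ for $z_a$, and for $z_\alpha$ with $h(\alpha)\le k$. For the remaining $z_\alpha$ it is $O(\sigma')$. For any given $S$, at most one arc has $h(\alpha)>k$.

**The update.** At rank $r-1$, each $Q_p$ becomes $Q_p-Q_pvv^TQ_p/(v^TQ_pv)$. Expanding the product that defines the new trace $q'_c$ gives
$$\frac{q'_c-q_c}{\theta^{\ell(c)}}=f_c(z):=\sum_{\emptyset\ne S\subseteq c}(-1)^{|S|}\frac{\prod_\alpha(\mu_\alpha+z_\alpha)}{\prod_{a\in S}(1+z_a)}.$$
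Let $f^{\rm lin}(z)$ be the linear part of $f$ at $z=0$. It has mean zero and $L^j$ norms $O(\sigma')$.

On the event that all $|z_a|\le1/2$, the remainder $f(z)-f(0)-f^{\rm lin}(z)$ is bounded by $K$ times a finite sum of monomials in the $|z_\alpha|$ and $|z_a|$. Each monomial has degree at least two and contains at most one factor with $h(\alpha)>k$. By Hölder's inequality, the remainder has $L^j$ norms $O(\sigma\sigma')$ on this event.

Keeping $\theta$ fixed, put $y'_c=q'_c/((r-1)\theta^{\ell(c)})$ and $\delta=y+f(0)$. Then
$$y'-y=\frac{\delta+f(z)-f(0)}{r-1}.\tag{10}$$
We have $|\delta|\le K\min(1,n/r)$. For $r<n$, this is just boundedness. For $r\ge n$, every $\operatorname{tr}Q_\alpha/r$ equals $1+O(n/r)$, and the leading terms cancel because $\sum_{S\ne\emptyset}(-1)^{|S|}=-1$.

Let $\mathcal E_r$ be the event that all $|z_a|\le1/2$ and $|y'-y|\le\kappa$. The fourth moments of the $z_a$ and the second moment of (10) give $\Pr(\mathcal E_r^c)\le K/r^2$. On $\mathcal E_r$, identity (7) and Taylor's formula give
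$$\Lambda_u(r-1,q')-\Lambda_u(r,q)=\theta^{-l}\Big[-G(y)+\nabla G\cdot\delta+\nabla G\cdot\big(f(z)-f(0)\big)+O\big(r|y'-y|^2\big)\Big].$$

Take all $\omega=1$ in Lemma 4. Then $\partial r=-1$ and $\partial q_c=\theta^{\ell(c)}f_c(0)$, so $\partial y=\delta/r$. Consequently,
$$\theta^{-l}\big[-G(y)+\nabla G\cdot\delta\big]=\partial\Lambda_u=-1.$$
This cancels the change in the term $n+r$ of $\tilde T_u$.

Set $\xi_r=-\nabla G\cdot f^{\rm lin}(z)$. Let $\beta_r$ collect the remaining terms on $\mathcal E_r$, and let it be zero elsewhere. By (10),
$$\|\beta_r\|_{L^2}\le K\sigma\sigma'+K\frac{|\delta|^2+\sigma'^2}r\le K\sigma\sigma',$$
because $|\delta|^2/r\le K\sigma^2$ and $1/r\le\sigma\le\sigma'\le1$. ∎

### C. Exchanging one motif for another

**Lemma 5.** *Let $H$ and $H'$ match below $k$, and let $t\ge b$ and $r\le4t$. Let $W_1,\dots,W_P$ be fixed $M\times r$ matrices with orthonormal columns, and put $g=\max_{p\ne q}\|W_p^TW_q\|$. Let $Z_p\in\mathbb R^{t\times M}$ contain samples of one copy of a motif and of $t-b$ uncorrelated components. Let the $O_p$ be independent Haar orthogonal $t\times t$ matrices. Then the laws of $(O_pZ_pW_p)_{p\le P}$ under $H$ and $H'$ are within $Kg^k$ in TV.*

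*Proof.* Put $\kappa=1/(4P^2b^{3/2})$. The claim is trivial unless $0<g<\kappa$.

Let $U_p$ consist of the first $b$ columns of $O_p$. Given the $O_p$, the observation is Gaussian with covariance $I+\Delta$. The diagonal blocks of $\Delta$ vanish, and
$$\Delta_{pq}=(U_pH_{pq}U_q^T)\otimes(W_p^TW_q),\qquad\|\Delta\|\le Pg.$$

For $1\le\lambda\le\kappa/g$, let $L_\lambda$ be the density of $\mathcal N(0,I+\lambda\Delta)$ relative to $\mathcal N(0,I)$, averaged over the $O_p$. Under $\mathcal N(0,I+\lambda\Delta)$, the Hermite generating function $e^{a^Ty-|a|^2/2}$ has expectation $e^{\lambda a^T\Delta a/2}$. Hence
$$L_\lambda=\sum_{j\ge0}\lambda^jL^{(j)},$$
where $L^{(j)}$ lies in the Hermite space of degree $2j$ and is a linear function of $E\Delta^{\otimes j}$.

The Haar average of a tensor power of $O_p$ is the projection onto the invariant tensors, and these are spanned by pairings of indices [18]. So $E\Delta^{\otimes j}$ depends on $H$ only through complete contractions of $j$ off-diagonal blocks along indices of the same data set. Each such contraction is a product of cycle sums of total length $j$. Therefore $L^{(j)}$ is the same for $H$ and $H'$ when $j<k$.

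Now take $\lambda=\kappa/g$, and let $\Delta'$ be formed from the same motif and independent rotations $O'_p$. A Gaussian integral gives
$$\|L_\lambda\|_{L^2}^2=E\det(I-\lambda^2\Delta\Delta')^{-1/2}.$$
Let $\chi=\max_p\|U_p^TU'_p\|\le1$. The matrix $\lambda^2\Delta\Delta'$ has at most $Pbr$ nonzero eigenvalues, each of modulus at most $(P\kappa\chi)^2\le1/4$. Thus
$$\det(I-\lambda^2\Delta\Delta')^{-1/2}\le\exp\big(P^3b\,r\kappa^2\chi^2\big)\le\exp\Big(\frac{t\chi^2}{4Pb^2}\Big).$$

The quantity $\chi^2$ is at most the sum of the $Pb^2$ squared entries of the matrices $U_p^TU_p'$. Each entry is distributed as a coordinate $x$ of a uniform unit vector in $\mathbb R^t$. By Jensen's inequality and comparison with a standard Gaussian, $Ee^{tx^2/4}\le\sqrt2$. Hölder's inequality now gives $\|L_\lambda\|_{L^2}^2\le\sqrt2$.

By orthogonality of the Hermite spaces,
$$\sum_{j\ge k}\|L^{(j)}\|_{L^2}^2\le\sqrt2\,(g/\kappa)^{2k}$$
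for each motif. The two densities $L_1$ therefore differ by at most $Kg^k$ in $L^2$, and hence in $L^1$. ∎

*Proof of Lemma 2.* We use the following standard consequence of concentration on the sphere and a net argument [17]. Suppose that the ranges of the $W_p$ are independent, and that each is a uniformly random $r$-dimensional subspace of a fixed space of dimension at least $n/2$. Then
$$Eg^k\le K(r/n)^{k/2}.\tag{11}$$

*(a)* Replace the copies of $H$ by copies of $H'$ one at a time. For each replacement, hide the copy concerned together with $m$ uncorrelated components, so that $t=m+b$. Reveal the other $n-t$ rows of every signal sample matrix. These have the same law before and after the replacement.

Let $W_p$ be an orthonormal basis of the orthogonal complement of the revealed rows of set $p$. It has $r=m+t\le2t$ columns. The row space of $X_p$ is determined by the revealed rows and $O_pZ_pW_p$, where $Z_p$ contains the hidden rows and $O_p$ is an auxiliary Haar matrix. By Lemma 5, the replacement costs at most $K\,Eg^k$ in TV.

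Condition on the revealed rows that belong to motifs. There are at most $n/2$ of them in each set, and the other revealed rows are independent standard Gaussian vectors. Hence (11) applies, and each replacement costs at most $K(m/n)^{k/2}$. Summing over the $N$ replacements proves (a).

*(b)* Place the motifs among the last $m$ components, whose samples form $Z_p$. The first $n-m$ components are uncorrelated, and their samples form $Y_p$. Take
$$A_p=\begin{bmatrix}I&0\\ \eta B_p&O_p\end{bmatrix},$$
where the $B_p$ are standard Gaussian, the $O_p$ are Haar, and all are independent.

Let $W_p$ be an orthonormal basis of $\ker Y_p$, which has dimension $r=2m$. With $Y_p^+$ denoting the pseudo-inverse, observing $X_p$ is equivalent to observing
$$Y_p,\qquad\eta B_p+O_pZ_pY_p^+,\qquad O_pZ_pW_p.$$
As $\eta\to\infty$, replacing the middle entry by $\eta B_p$ changes the joint law by $o(1)$ in TV, by dominated convergence. This entry is then independent noise and can be dropped.

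Again replace one copy at a time. Reveal the samples of the other copies and the columns of $O_p$ that multiply them. The remaining columns are a Haar rotation of a fixed basis of the orthogonal complement, whose dimension is $t=m-(N-1)b\ge\max(b,m/2)$. Lemma 5 and (11) bound the cost of each replacement by $K(m/n)^{k/2}$. Taking $\eta$ large proves (b).

*(c)* Use the same prior with a lower block of size $n-M$. Now $Y_p$ is square and almost surely invertible, so the entry $O_pZ_pW_p$ is absent. As $\eta\to\infty$, the TV distance between the two laws tends to zero. ∎
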